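# Deep Learning on Scrambled Nets for Linear Kolmogorov Equations: $P$ Parameters Need $P^d$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning solves a linear Kolmogorov partial differential equation (PDE) by regressing simulated terminal values on their starting points. For a fixed network class, randomized quasi-Monte Carlo (RQMC) data are known to give a better error bound than Monte Carlo (MC) data. We show that growing networks can reverse the comparison. For empirical risk minimization with $P$ parameters on $n$ points of an Owen-scrambled digital net in base 2, in space dimension $d\ge2$, the mean gap between test and training loss is $\min\{1,P^d/n\}$ up to a factor $n^{o(1)}$. For MC it is at most $n^{o(1)}P/n$. At $P=n^{1/d}$ the mean generalization error is $n^{-o(1)}$ for RQMC, whichever minimizer is chosen, and at most $n^{-1+1/d+o(1)}$ for MC. Thus RQMC brings back the curse of dimensionality that MC avoids. The results apply to individual heat and Black–Scholes equations.

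## 1. Introduction

Linear Kolmogorov PDEs describe expectations of diffusion processes, and include the heat and Black–Scholes equations. The cost of solving them on a grid is exponential in the space dimension $d$.

Beck et al. [2] recast these PDEs as regression problems on simulated data and solved them with neural networks. Berner, Grohs and Jentzen [3] analyzed empirical risk minimization (ERM) over clipped ReLU networks. They proved that the number of independent samples needed is polynomial in the network size, the dimension and the reciprocal accuracy. Xiao and Wang [18] extended this to unbounded initial functions.

Because the data are simulated, one may use low-discrepancy points in place of independent ones. Mishra and Rusch [11] and Longo et al. [8] did so for noiseless data, and Dilen et al. [6] for neural operators. Xiao, Fu and Wang [17] generated both the starting points and the Brownian increments of the Kolmogorov problem from one scrambled net. For a fixed class of swish networks they bounded the mean generalization error by $O(n^{-1+\epsilon})$, against $O(n^{-1/2+\epsilon})$ for MC, and they asked how the hidden constants depend on $d$. All these QMC results are upper bounds that depend on derivatives of the networks. They leave open whether the polynomial guarantee of [3, 18] survives the change of sampling method.

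We prove that it does not. Let $d\ge2$, and let the networks have $P=n^{\gamma+o(1)}$ parameters with $0<\gamma\le1/d$. Up to factors $n^{o(1)}$, we obtain the following.

| | MC | RQMC |
|---|---|---|
| mean test loss minus training loss | at most $P/n$ | exactly $P^d/n$ |
| mean generalization error | at most $P/n$ | between $(P^d/n)^{d/(d-1)}$ and $P^d/n$ |

The lower bounds involve no adversarial choice. They hold for each PDE satisfying mild conditions, each digital $(t,s)$-sequence in base 2 and each selection of the minimizer. The upper bounds require no differentiability of the initial function. For linear scrambling, the variant found in common software, $O(\log n)$ parameters can already produce a gap of constant order.

The cause is that the inputs reveal the simulation noise. On a digital net, a sign correlated with the label noise equals a product $\tau_1(x_1)\cdots\tau_d(x_d)$ of step functions, each with about $n^{1/d}$ steps. Scrambling changes the factors but keeps the product form. A network that stores $P$ steps of each factor therefore predicts this sign at $P^d$ training points. Such overfitting would be harmless if it were confined to tiny neighborhoods of those points. The second part of the proof shows that the network has too few parameters to confine it in this way.

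Several of our tools are classical. We use the aliasing of Walsh functions on digital nets [5], Owen's multiresolution decomposition [14], symmetrization and hypercontractivity [4], and covering arguments for least squares [7]. The network constructions follow ideas in [10, 15, 19].

Section 2 sets up the problem. Section 3 proves the rates for both sampling methods and applies them to Kolmogorov PDEs. Section 4 concludes. The appendices contain the moment bounds and the network constructions.

## 2. Preliminaries

### 2.1. Deep learning framework for linear Kolmogorov PDEs

Consider
$$\partial_tu=\tfrac12\operatorname{Trace}(\sigma\sigma^*\nabla_x^2u)+\langle\mu,\nabla_xu\rangle,\qquad u(0,\cdot)=\varphi. \tag{2.1}$$
The Feynman–Kac formula gives $u(T,x)=\mathbb E[\varphi(S_T^x)]$, where $dS^x=\mu(S^x)\,dt+\sigma(S^x)\,dB_t$ and $S_0^x=x$. We seek $u(T,\cdot)$ on a cube, which we rescale to $[0,1]^d$. Simulating $S_T^x$ from $D$ uniform variables leads to the setting of [17].

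**Framework 2.1.** Let $(X,V)$ be uniform on $(0,1)^{d+D}$ and let $Y=F(X,V)$. Put
$$f^*(x)=\int F(x,v)\,dv,\qquad \xi(x,v)=F(x,v)-f^*(x).$$
The training points $(x_i,v_i)$, $1\le i\le n$, are each uniform, but need not be independent. Write $\xi_i=\xi(x_i,v_i)$ and
$$\mathcal L(f)=\mathbb E(f(X)-Y)^2,\qquad \mathcal L_n(f)=\frac1n\sum_i\big(f(x_i)-F(x_i,v_i)\big)^2.$$
For a compact class $\mathcal H\subset C([0,1]^d)$, let $f_{\mathcal H}$ minimize $\mathcal L$. Let $f_{n,\mathcal H}\in\mathcal H$ be any measurable choice with $\mathcal L_n(f_{n,\mathcal H})\le\min_{\mathcal H}\mathcal L_n+1/n$. This includes every exact minimizer.

**Assumption 2.1.**

1. $F$ is continuous on $[0,1]^d\times(0,1)^D$, and $\sup_x|F(x,\cdot)|\in L^q$ for all $q<\infty$.
2. $f^*$ has a $C^\infty$ extension to a neighborhood of $[0,1]^d$.
3. $\xi$ is not identically zero.

This assumption is in force throughout. Section 3.3 verifies it for Kolmogorov PDEs.

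**Definition 2.1 (Networks).** Let $\rho(y)=y/(1+e^{-y})$ be the swish function. A network of depth $L$ is a composition of $L$ affine maps, with $\rho$ applied componentwise between them. Let $\operatorname{clip}_B$ be the projection onto $[-B,B]$. The class $\mathcal H$ consists of the functions $\operatorname{clip}_B\circ\Phi$, where $\Phi$ has depth $L$, hidden width $W\ge d$, and all its $P$ parameters in $[-R,R]$, with $R\ge1$.

We fix $B\ge\|f^*\|_\infty+1$, finite unless stated otherwise. Clipping is used in [3, 18], and $B=\infty$ gives the class of [17].

All statements concern large $n=2^m$, with $F$, $d$, $D$ fixed. The letters $c,C$ denote positive constants independent of $n$. We write $a\lesssim b$ for $a\le n^{o(1)}b$ with a non-random factor.

### 2.2. Randomized quasi-Monte Carlo methods

We identify numbers with their binary digit sequences. A *box of shape* $k\in\mathbb N_0^s$ is obtained by prescribing the first $k_j$ digits of each coordinate $j$. Its volume is $2^{-|k|}$, where $|k|=\sum_jk_j$.

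A family of $n=2^m$ points is a $(t,m,s)$-net if every box $Q$ with $n|Q|\ge2^t$ contains exactly $n|Q|$ of them. It follows that
$$\text{every box }Q\text{ contains at most }\max\{2^t,n|Q|\}\text{ points.} \tag{2.2}$$
The net is *digital* if the points are indexed by $\mathbb F_2^m$ and each digit is a linear form in the index. The first $2^m$ points of a Sobol' or base 2 Niederreiter sequence form such a net, with $t$ independent of $m$ [5].

We consider two randomizations, each applied independently to every coordinate.

- *Nested scrambling* [13] attaches an independent fair bit to every finite binary word. It adds to the $r$th digit, modulo 2, the bit attached to the first $r-1$ digits.
- *Linear scrambling* [9] multiplies the digit sequence by a uniformly random unit lower triangular matrix over $\mathbb F_2$ and adds a uniformly random digit sequence.

Both permute the boxes of each shape, so they preserve the net property. Both make every point uniform. They give the same law to each pair of points, and hence the same variances [9].

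We fix $t$. By *RQMC data* we mean the image $(x_i,v_i)$ of a digital $(t,m,d+D)$-net $(a_i,b_i)$ under nested scrambling, as in [17]. Linear scrambling is always named explicitly.

### 2.3. Analysis of the estimation error

We study the mean generalization error of [17] and the mean gap between test and training loss:
$$\mathrm{Err}_n=\mathbb E[\mathcal L(f_{n,\mathcal H})-\mathcal L(f_{\mathcal H})],\qquad 
\mathrm{Gap}_n=\mathbb E[\mathcal L(f_{n,\mathcal H})-\mathcal L_n(f_{n,\mathcal H})].$$
Put $\hat g=f_{n,\mathcal H}-f^*$ and
$$\Lambda(g)=n[\mathcal L_n(f^*)-\mathcal L_n(f^*+g)]=\sum_i\big(2\xi_ig(x_i)-g(x_i)^2\big).$$
By definition,
$$\Lambda(\hat g)\ge\max_{f\in\mathcal H}\Lambda(f-f^*)-1. \tag{2.3}$$

**Lemma 2.1.** *We have $\mathrm{Gap}_n=\mathbb E\|\hat g\|_2^2+\mathbb E\Lambda(\hat g)/n$. If some $f_0\in\mathcal H$ satisfies $\|f_0-f^*\|_\infty\le n^{-2}$, then*
$$\|\hat g\|_2^2-n^{-4}\le\mathcal L(f_{n,\mathcal H})-\mathcal L(f_{\mathcal H})\le\|\hat g\|_2^2,\qquad 
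\Lambda(\hat g)\ge-2-2n^{-2}\sum_i|\xi_i|.$$

*Proof.* The first two claims follow from $\mathcal L(f)-\mathcal L(f^*)=\|f-f^*\|_2^2$ and $\mathbb E\mathcal L_n(f^*)=\mathcal L(f^*)$. For the last, take $f=f_0$ in (2.3). $\square$

## 3. Main Results

The networks grow with $n$ as follows.

**Assumption 3.1.** For a fixed $\gamma\in(0,1)$,
$$W=n^{\gamma/2+o(1)},\qquad 5\le L\le n^{o(1)},\qquad \log R\le n^{o(1)},\qquad R^L\ge n^A,$$
where $A$ is the absolute constant from the proof of Lemma B2.

Then $P=n^{\gamma+o(1)}$. Two examples are depth six with polynomially bounded weights, and $R=2$ with logarithmic depth. By Lemma B2, the class contains a function $f_0$ as in Lemma 2.1.

### 3.1. RQMC-based convergence rate

A *Walsh function* is $(-1)$ raised to a finite sum of digits of its argument. These functions form an orthonormal basis of $L^2$. Put $\ell=\lceil m/d\rceil$.

**Lemma 3.1 (The inputs reveal the noise).** *There are $x^0\in(0,1)^d$ and $c_0,c_1,r_0\in(0,1]$, depending only on $F$ and $t$, with the following property. For each digital $(t,m,d+D)$-net there is a non-random $\psi:(0,1)^D\to\{\pm1\}$ such that:*

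*(i) $\int\xi(x,v)\psi(v)\,dv\ge c_0$ whenever $\|x-x^0\|_\infty\le r_0$.*

*(ii) Under either scrambling, with probability at least $c_1$,*
$$\psi(v_i)=\prod_{j=1}^d\tau_j(x_{ij})\quad\text{for all }i. \tag{3.1}$$
*Here each random function $\tau_j$ takes values $\pm1$ and depends on only the first $\ell$ digits of its argument. Under linear scrambling it is a Walsh function up to sign.*

*Proof.* Choose $x^0$ with $\zeta=\xi(x^0,\cdot)\not\equiv0$. This function is continuous and has mean zero, so it is not constant.

*Step 1: Walsh coefficients at arbitrarily deep digits.* For nonempty $u\subseteq\{1,\dots,D\}$, define the mixed difference
$$\delta_u\zeta(v,v')=\sum_{w\subseteq u}(-1)^{|w|}\zeta(v'_w:v_{-w}),$$
where $v'_w:v_{-w}$ takes its coordinates in $w$ from $v'$ and the others from $v$. Take $u$ maximal with $\delta_u\zeta\not\equiv0$. By maximality, $\delta_u\zeta$ does not depend on $v_{-u}$.

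Fix $q\in\mathbb N$. Mixed differences are additive under subdivision of rectangles. Together with continuity, this shows that $\delta_u\zeta\ne0$ on a nonempty open set of pairs $(v_u,v'_u)$ lying in one dyadic cube of side $2^{-q}$.

Let $E_q^{(j)}$ average the $j$th variable over dyadic intervals of length $2^{-q}$, and put $\zeta_q=\prod_{j\in u}(I-E_q^{(j)})\zeta$. This is the average of $\delta_u\zeta(v,v')$ over $v'_u$ in the cube of $v_u$, so it depends only on $v_u$. Within each cube it has almost everywhere the same mixed differences as $\zeta$. Hence $\zeta_q\ne0$.

The Walsh series of $\zeta_q$ consists of those terms of $\zeta$ that involve a digit beyond the $q$th in every coordinate of $u$. Increasing $q$ repeatedly, we find Walsh functions $\psi_1,\dots,\psi_{t+1}$ of $v_u$ with $\int\zeta\psi_l\ne0$ and
$$1\le\kappa_j^{1}<\dots<\kappa_j^{t+1}\qquad(j\in u),$$
where $\kappa_j^l$ is the position of the last digit of $v_j$ used by $\psi_l$. These functions do not depend on the net.

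*Step 2: a linear relation.* Let $\mathcal S_0$ be the span of the linear forms giving the first $\ell$ digits of the $d$ input coordinates. Their common kernel indexes the points in a box of volume at most $1/n$. By (2.2), $\dim\mathcal S_0\ge m-t$.

Let $\mathcal S_l$ be spanned by $\mathcal S_0$ and the forms giving the first $\kappa_j^l$ digits of $b_{ij}$, for $j\in u$. The chain $\mathcal S_0\subseteq\dots\subseteq\mathcal S_{t+1}$ has at most $t$ strict inclusions. So $\mathcal S_l=\mathcal S_{l-1}$ for some $l$.

For this $l$, the sum over $j\in u$ of the digits at positions $\kappa_j^l$ is a sum of earlier digits of the same coordinates and of leading input digits. Equivalently,
$$\omega(b_i)=\prod_{j=1}^d\chi_j(a_{ij})\quad\text{for all }i.$$
Here each $\chi_j$ is a Walsh function of the first $\ell$ digits, and $\omega$ is a Walsh function of the coordinates in $u$ with the same last positions as $\psi_l$.

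*Step 3: scrambling.* In each coordinate $j\in u$, the digit sums defining $\omega$ and $\psi_l$ differ by a sum of digits before position $\kappa_j^l$. Consider the event that, for every $j\in u$, the scrambling fixes all digits before that position and adds this difference to digit $\kappa_j^l$. It prescribes a bounded number of random bits, so under either scrambling its probability is at least some $c_1>0$.

On this event $\psi_l(v_i)=\omega(b_i)$. Thus (3.1) holds for $\psi_l$ with $\tau_j=\chi_j\circ\pi_j^{-1}$, where $\pi_j$ scrambles input $j$. Under linear scrambling $\pi_j^{-1}$ is affine in the digits, so $\tau_j$ is a signed Walsh function.

Finally, the $t+1$ functions $x\mapsto\int\xi(x,v)\psi_l(v)\,dv$ are continuous and nonzero at $x^0$. Taking $\psi=\pm\psi_l$ and changing the sign of $\tau_1$ accordingly gives (i). $\square$

**Lemma 3.2 (The network fits the noise).** *Under Assumption 3.1, with RQMC data and $B\le\infty$,*
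$$\mathbb P\big(\Lambda(\hat g)\ge c\min\{W^{2d},n\}\big)\ge c_1/2.$$

*Proof.* Let $H$ be the largest power of two with $H\le c_2W$ and $H^22^{-\ell}\le r_0$, where $c_2$ comes from Lemma B2. Let $Q\ni x^0$ be the dyadic cube of side $H^22^{-\ell}$. It contains exactly $N=n|Q|$ inputs, and $N$ is of order $\min\{W^{2d},n\}$.

The sum $\sum_i\mathbf 1_Q(x_i)\xi_i\psi(v_i)$ has mean at least $c_0N$. By Lemma A2 with $p=2$, its standard deviation is $\lesssim\sqrt N$. It therefore exceeds $3c_0N/4$ with probability tending to one.

Put $g(x)=\mathbf 1_Q(x)\prod_j\tau_j(x_j)$. If (3.1) also holds, then
$$\Lambda(c_0g/2)\ge\tfrac34c_0^2N-\tfrac14c_0^2N=\tfrac12c_0^2N.$$

With probability $1-O(1/n)$, every $x_{ij}$ is at distance at least $n^{-3}$ from $2^{-\ell}\mathbb Z$. Lemma B2 then gives $f\in\mathcal H$ within $2n^{-2}$ of $f^*+c_0g/2$ at all inputs. This changes $\Lambda$ by at most $Cn^{-2}\sum_i(1+|\xi_i|)$, which has mean $O(1/n)$. Now apply (2.3). $\square$

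We next need bounds that hold uniformly over $\mathcal H$. Since $|\rho'|\le1.1$ and $|\rho(y)|\le|y|$, changing each parameter by at most $\eta$ changes a network by at most $(5RW)^L\eta$. Hence, for a suitable $C$, the number
$$p=CP\big(L\log(2RW)+\log n\big) \tag{3.2}$$
is at least $4\log n$, and $\mathcal H$ has a uniform $n^{-2}$-cover with at most $e^p$ elements. Under Assumption 3.1, $p=n^{\gamma+o(1)}$.

Define
$$\mathcal M(\nu)=\sup\Big\{\Big\|\sum_iG(x_i)\Big\|_p:\ G:[0,1]^d\to[0,1],\ \int G\le\nu\Big\}, \tag{3.3}$$
where $G$ is measurable and non-random. This quantity controls how many inputs can lie in a set of volume $\nu$ that is chosen, after seeing the data, from $e^p$ candidates. Lemma A3 shows that
$$\mathcal M(\nu)\lesssim\big(n+(n/\phi)^{d/r}\big)\nu+p^r\phi\qquad\text{for all }r\in\{1,\dots,d\},\ \phi\ge1. \tag{3.4}$$
The case $r=d$ will give the upper bounds. The cases $r<d$ prevent the network from confining its overfitting to a small set.

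Let $K=n^{o(1)}$ be the level from Lemma A4, with $K\to\infty$. Let $\mathcal G$ be a subset of $\{\operatorname{clip}_K(f-f^*):f\in\mathcal H\}$ that is a uniform $n^{-2}$-cover of it, with $|\mathcal G|\le e^p$.

**Lemma 3.3.** *For RQMC data there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which $\max_i|\xi_i|\le K$ and, for every $g\in\mathcal G$ with $\nu=\|g\|_2^2$,*
$$\Big|\sum_ig(x_i)^2-n\nu\Big|+\Big|\sum_i\xi_ig(x_i)\Big|\lesssim\sqrt{p^d\mathcal M(\nu)},\qquad \sum_ig(x_i)^2\lesssim\mathcal M(\nu). \tag{3.5}$$

*Proof.* Apply (A.2) and (3.3) to $(g/K)^2$, and Lemma A4 to $g/K$. This bounds the $L^p$ norms of the three quantities, the second after modification on one event of probability at most $n^{-3}$. Markov's inequality gives $\mathbb P(|Z|>e^2\|Z\|_p)\le e^{-2p}$. A union bound over $\mathcal G$ leaves failure probability at most $n^{-3}+3e^{-p}\le n^{-2}$. $\square$

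**Theorem 3.1.** *Let $d\ge2$, and let Assumptions 2.1 and 3.1 hold. For RQMC data and every choice of $f_{n,\mathcal H}$:*

*(i) $\mathrm{Gap}_n=n^{o(1)}\min\{1,P^d/n\}$. If $\gamma>1/d$, then $\mathrm{Gap}_n\ge c$.*

*(ii) If $\gamma\le1/d$, then*
$$\Big(\frac{P^d}{n}\Big)^{d/(d-1)}\lesssim\mathrm{Err}_n\lesssim\frac{P^d}{n}.$$

*(iii) If $1/d\le\gamma\le2/d$, then $\mathrm{Err}_n\gtrsim n/P^d$.*

*In particular, $\mathrm{Err}_n=n^{-o(1)}$ at $\gamma=1/d$. All lower bounds also hold for $B=\infty$.*

*Proof.* Choose $g\in\mathcal G$ within $n^{-2}$ of $\operatorname{clip}_K\hat g$, and put $\nu=\|g\|_2^2$. On $\Omega_n$, clipping at $K$ moves each value closer to $\xi_i$, so it cannot decrease $\Lambda$. Thus on $\Omega_n$
$$\Lambda(g)\ge\Lambda(\hat g)-1\ge-4,\qquad \|\hat g\|_2\ge\sqrt\nu-n^{-2}. \tag{3.6}$$

*Upper bounds.* For finite $B$ we have $K\ge2B$, so also $\|\hat g\|_2\le\sqrt\nu+n^{-2}$. Use (3.5), and (3.4) with $r=d$ and $\phi=1$. On $\Omega_n$ this gives
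$$n\nu+\Lambda(g)\lesssim\sqrt{p^d(n\nu+p^d)}.$$
With (3.6), we get first $n\nu\lesssim p^d$ and then $\Lambda(\hat g)\lesssim p^d$.

Both $\|\hat g\|_2^2$ and $|\Lambda(\hat g)|/n$ are always at most $4B^2+4Bn^{-1}\sum_i|\xi_i|$, which is bounded in $L^2$. Their means are therefore bounded, and the complement of $\Omega_n$ contributes $O(1/n)$ to them. Lemma 2.1 now gives the upper bounds.

*Lower bound for the gap.* By Lemma 2.1, the negative part of $\Lambda(\hat g)$ has bounded mean. Lemma 3.2 then yields $\mathbb E\Lambda(\hat g)\ge c\min\{W^{2d},n\}$. This proves (i).

*Lower bounds for the error.* Work on the intersection of $\Omega_n$ with the event of Lemma 3.2, which has probability at least $c_1/3$. Put $N_*=n^{\min\{d\gamma,1\}}$. Bound $\sum_i\xi_ig(x_i)$ either by the first part of (3.5), or by the Cauchy–Schwarz inequality and the second part. This gives
$$N_*\lesssim\Lambda(g)\le2\sum_i\xi_ig(x_i)\lesssim\sqrt{\min\{p^d,n\}\,\mathcal M(\nu)}.$$
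Hence $\mathcal M(\nu)\gtrsim N_*$. Fix a small $\epsilon>0$.

If $\gamma\le1/d$, take $r=d-1$ and $\phi=n^{\gamma-\epsilon}$ in (3.4). Since $(1-\gamma)d/(d-1)\ge1$,
$$n^{d\gamma}\lesssim n^{(1-\gamma+\epsilon)d/(d-1)}\nu+n^{d\gamma-\epsilon}.$$
The last term is negligible, so $\nu\gtrsim n^{(d\gamma-1-\epsilon)d/(d-1)}$.

If $\gamma\ge1/d$, take $r=1$ and $\phi=n^{1-\gamma-\epsilon}$. Then
$$n\lesssim n^{d(\gamma+\epsilon)}\nu+n^{1-\epsilon},$$
so $\nu\gtrsim n^{1-d\gamma-d\epsilon}$.

In the ranges of (ii) and (iii), these bounds exceed $n^{-3}$. By (3.6) and Lemma 2.1 they pass to $\mathcal L(f_{n,\mathcal H})-\mathcal L(f_{\mathcal H})$, which is always nonnegative. Take expectations and let $\epsilon\downarrow0$. $\square$

Linear scrambling makes the factors $\tau_j$ much cheaper to describe. Let $W_0=n^{o(1)}$ be the width used to approximate $f^*$ in Lemma B1.

**Theorem 3.2.** *Let $d\ge1$, and let the digital net be linearly scrambled. There are $C,c>0$ such that, if $W\ge W_0+C$, $L\ge C\log n$ and $R\ge n^C$, then every choice of $f_{n,\mathcal H}$ satisfies*
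$$\mathrm{Gap}_n\ge c,\qquad \mathbb E\,\frac1n\sum_i\big(f_{n,\mathcal H}(x_i)-f^*(x_i)\big)^2\ge c.$$

*Proof.* Repeat the proof of Lemma 3.2 using case (ii) of Lemma B2. The constraint $H\le c_2W$ is no longer needed, so $N\ge cn$. The variance bound is unchanged because the two scramblings have equal variances. As in Theorem 3.1(i), we get $\mathbb E\Lambda(\hat g)\ge cn$, which gives the first claim. The second follows from
$$\mathbb E\Lambda(\hat g)\le2\sqrt n\,\|\xi\|_2\Big(\mathbb E\sum_i\hat g(x_i)^2\Big)^{1/2}.\qquad\square$$

### 3.2. MC-based convergence rate

The following bound is of a standard type; see [7, Chapter 11]. We prove it so that both methods are compared under the same hypotheses.

**Theorem 3.3.** *Let the training points be independent. Suppose that $W\le n$, that $L$ and $\log R$ are at most $n^{o(1)}$, and that $\mathcal H$ contains a function $f_0$ as in Lemma 2.1. Then $\mathrm{Err}_n\lesssim P/n$ and $\mathrm{Gap}_n\lesssim P/n$.*

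*Proof.* Choose $K=n^{o(1)}$ with $K\ge2B$ and $\mathbb P(|\xi|>K)\le n^{-4}$. Put $\xi'=\xi\mathbf 1\{|\xi|\le K\}$. With probability at least $1-n^{-3}$, $\xi'$ and $\xi$ agree at all training points.

For $g\in\mathcal G$ with $\nu=\|g\|_2^2$, the variable $\xi'g(X)$ is bounded by $2BK$. It has variance at most $K^2\nu$ and mean $O(n^{-2})$. Similarly, $g(X)^2$ is bounded and has variance at most $4B^2\nu$. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-2}$,
$$\Big|\sum_ig(x_i)^2-n\nu\Big|+\Big|\sum_i\xi_ig(x_i)\Big|\lesssim\sqrt{p(n\nu+p)}\quad\text{for all }g\in\mathcal G.$$
The proof of the upper bounds in Theorem 3.1 now applies with $p\lesssim P$ in place of $p^d$. $\square$

### 3.3. Applications to linear Kolmogorov PDEs

We simulate the constant-coefficient and Black–Scholes equations exactly. For other affine coefficients we use the Euler–Maruyama scheme with a fixed number of steps, as in [17]. Gaussian variables are generated by inversion.

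**Lemma 3.4.** *Suppose that the label is not a function of the starting point alone. Then Assumption 2.1 holds in each of the following cases.*

*(a) The coefficients are affine, and $\varphi$ is smooth with polynomially growing derivatives.*

*(b) The equation is a heat equation, or a Black–Scholes equation with invertible volatility matrix on a compact cube in $(0,\infty)^d$, and $\varphi$ is continuous with polynomial growth.*

*Proof.* The simulated endpoint is affine in $x$. Its coefficients are polynomials in finitely many Gaussian variables, or exponentials of affine functions of them. This gives condition 1. In case (a), condition 2 follows by differentiating under the expectation. In case (b), $f^*$ is a Gaussian convolution, in logarithmic coordinates for Black–Scholes, and is therefore smooth. Condition 3 is the hypothesis. $\square$

This covers both test problems of [17]: the heat equation with $\varphi(x)=\|x\|^2$, and the rainbow put.

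**Theorem 3.4.** *Fix an equation as in Lemma 3.4 with $d\ge2$, and a digital $(t,d+D)$-sequence in base 2.*

*(i) If Assumption 3.1 holds with*
$$\frac1{d^2-d+1}<\gamma<\frac2{d+1},$$
*then $\mathrm{Err}_n^{\mathrm{RQMC}}\ge n^{c}\,\mathrm{Err}_n^{\mathrm{MC}}$ for some $c>0$ and all large $n$.*

*(ii) Suppose that $\mathrm{Err}_n^{\mathrm{RQMC}}\le C(P\log 2R)^\beta n^{-\alpha}$ for all $n=2^m$ and all classes of depth six. The constant $C$ may depend on the equation and its dimension. Then $\beta\ge\alpha d$.*

*Proof.* By Theorem 3.3, the MC exponent is at most $\gamma-1$. The lower exponent in Theorem 3.1(ii) exceeds it when $\gamma>1/(d^2-d+1)$. The one in Theorem 3.1(iii) exceeds it when $\gamma<2/(d+1)$. This proves (i).

For (ii), take $\gamma=1/d$ and $R=n^A$. Theorem 3.1 gives $n^{-o(1)}\le n^{\beta/d-\alpha+o(1)}$. $\square$

In particular, no sample size that is a fixed polynomial in $d$, $B$, $P$, $\log R$ and $1/\varepsilon$ guarantees mean error at most $\varepsilon$ with RQMC data, even for heat equations. To see this, take $d$ larger than the degree of the polynomial, $\gamma=1/d$, and $\varepsilon$ a small negative power of $n$.

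For the heat equation with $\varphi(x)=\|x\|^2$, Lemma B1 allows $W_0=2d$. Networks with $O(\log n)$ parameters then have a gap of constant order under linear scrambling, and a gap of at most $n^{-1+o(1)}$ under MC.

## 4. Conclusion

For ERM on a scrambled digital net, a network with $P$ parameters overfits as though it had $P^d$. This identifies the dependence on size and dimension in the rate $n^{-1+\epsilon}$ for growing networks. It also shows that the polynomial sample complexity of MC training does not extend to RQMC. There is no conflict with the theorems of [17], which fix the class, or with the experiments there, which draw a new batch at every iteration.

Some questions remain. Our exponents for $\mathrm{Gap}_n$ are exact, but below the threshold $P=n^{1/d}$ the two exponents for $\mathrm{Err}_n$ differ by the factor $d/(d-1)$. For linear scrambling we bound the gap and the error at the training inputs, but not the $L^2$ error. Finally, the obstruction comes from the linear structure of the net. Low-discrepancy samples with sub-Gaussian fluctuations, such as those of Bansal and Jiang [1], are natural candidates for avoiding it.

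## Appendix A. Moment bounds for scrambled nets

Scrambling in this appendix is nested. Second moments are treated in [14], and moments of order between one and two in [12]. We need orders that grow like a power of $n$.

In one variable, let $E_k$ average over dyadic intervals of length $2^{-k}$. Put
$$\Delta_{-1}=E_0,\qquad \Delta_k=E_{k+1}-E_k\quad(0\le k<m),\qquad \Delta_m=I-E_m.$$
For $k\in\{-1,\dots,m\}^s$, let $\Delta_k$ be the tensor product, and put $k_j^+=\max\{k_j,0\}$. These $(m+2)^s$ orthogonal projections sum to the identity. Each is a signed sum of at most $2^s$ averaging operators.

If all $k_j<m$, then $\Delta_k$ is a Haar projection. In that case $\Delta_kG$ is constant on boxes of shape $k+1=(k_j+1)_j$, and
$$|\Delta_kG|\le\frac1{|Q|}\int_Q|G|\quad\text{on each box }Q\text{ of shape }k^+. \tag{A.1}$$

**Lemma A1.** *Let $x_i$ be the scrambled images of finitely many points $a_i\in[0,1)^s$. Let $p\ge2$, $G_i\in L^p$ and $J\subseteq\{1,\dots,s\}$. Group the indices $i$ by the first $k_j^+$ digits of $a_{ij}$ for $j\in J$. Let $Z_Q$ be the sum of $\Delta_kG_i(x_i)$ over the group $Q$. Then*
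$$\Big\|\sum_QZ_Q\Big\|_p\le(4p)^{|J|/2}\Big\|\sum_QZ_Q^2\Big\|_{p/2}^{1/2}.$$

*Proof.* Take $j\in J$ with $k_j\ge0$. Condition on the scramblings of all other coordinates, and on the bits of coordinate $j$ attached to words shorter than $k_j$. The partial sums belonging to different prefixes of $a_{ij}$ of length $k_j$ are then independent. They are centered, because $x_{ij}$ is uniform on a dyadic interval of length $2^{-k_j}$ and $E_{k_j}\Delta_{k_j}=0$.

By symmetrization, we may multiply these partial sums by independent random signs at the cost of a factor 2 in the $L^p$ norm. Repeat this for each such $j$, conditioning also on the signs already introduced.

Given the scrambling, the result is a multilinear polynomial of degree at most $|J|$ in the signs, with coefficients $Z_Q$. By Bonami's inequality [4, Chapter 3], its $L^p$ norm is at most $(p-1)^{|J|/2}(\sum_QZ_Q^2)^{1/2}$. $\square$

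**Lemma A2.** *For a scrambled $(t,m,s)$-net $(x_i)$ and $p\ge2$,*
$$\begin{aligned}
\Big\|\sum_iG(x_i)-n\int G\Big\|_p&\le C(m+2)^sp^{s/2}\max_k\Big\|\sum_i\Delta_kG(x_i)^2\Big\|_{p/2}^{1/2}\\
&\le C'(m+2)^sp^{s/2}\sqrt n\,\|G\|_p,
\end{aligned}$$
*where $C$ and $C'$ depend only on $s$ and $t$.*

*Proof.* The level $k=(-1,\dots,-1)$ contributes $n\int G$. Every other level with $|k^+|\le m-t-s$ contributes zero, by the net property. For the remaining levels, apply Lemma A1 with all coordinates. Each group has at most $2^{t+s}$ members, so the Cauchy–Schwarz inequality gives the first bound. The second follows from the triangle inequality in $L^{p/2}$ and the uniformity of each $x_i$. $\square$

From now on the $x_i$ are the training inputs, which form a scrambled $(t,m,d)$-net. If $0\le G\le1$ and $\int G\le\nu$, then $4^{-d}(\Delta_kG)^2$ satisfies the same two conditions. Therefore
$$\Big\|\sum_i\Delta_kG(x_i)^2\Big\|_{p/2}\le4^d\mathcal M(\nu),\qquad 
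\Big\|\sum_iG(x_i)-n\int G\Big\|_p\lesssim\sqrt{p^d\mathcal M(\nu)}. \tag{A.2}$$

**Lemma A3.** *For $1\le r\le d$ and $\phi\ge1$,*
$$\mathcal M(\nu)\le C(m+2)^{2d}\Big[\big(n+(n/\phi)^{d/r}\big)\nu+p^r\phi\Big].$$

*Proof.* Let $G$ be admissible in (3.3), and put $M_0=n+(n/\phi)^{d/r}$.

First suppose that all $k_j<m$ and $2^{|k^+|}\le M_0$. By (2.2) and (A.1),
$$\sum_i|\Delta_kG(x_i)|\le\max\{2^{t+|k^+|},n\}\,\nu\le2^tM_0\nu.$$

For any other $k$, let $J$ consist of $r$ coordinates with the largest $k_j$. The groups of Lemma A1 are then boxes of volume at most $\phi/n$. Indeed, either some $j\in J$ has $k_j=m$, or their volume is at most $2^{-r|k^+|/d}\le M_0^{-r/d}$. Each group thus has at most $2^t\phi$ members. Lemma A1, the Cauchy–Schwarz inequality and (A.2) give
$$\Big\|\sum_i\Delta_kG(x_i)\Big\|_p\le C\sqrt{p^r\phi\,\mathcal M(\nu)}.$$

Summing over $k$ and taking the supremum over $G$ yields
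$$\mathcal M(\nu)\le C(m+2)^d\Big[M_0\nu+\sqrt{p^r\phi\,\mathcal M(\nu)}\Big].$$
Since $\mathcal M(\nu)\le n$ is finite, the claim follows. $\square$

The next bound has the exponent $d$, although the net has $d+D$ coordinates.

**Lemma A4.** *There are $K=n^{o(1)}$ and random variables $\tilde\xi_i$ with $|\tilde\xi_i|\le K$ such that $\tilde\xi_i=\xi_i$ for all $i$ with probability at least $1-n^{-3}$. Uniformly over non-random measurable $g$ with $|g|\le1$,*
$$\Big\|\sum_i\tilde\xi_ig(x_i)\Big\|_p\lesssim\sqrt{p^d\mathcal M(\|g\|_2^2)}.$$

*Proof.* Call $x\in[0,1]^d$ *good* if $|\xi(x,v_i)|\le K$ for all $i$, and
$$\Big|\sum_{a_i\in Q}\xi(x,v_i)\Big|\le K\sqrt{n|Q|}$$
for every box $Q\subseteq[0,1)^d$ with $n|Q|\ge2^t$. There are at most $n(m+1)^d$ such boxes. For each of them, the points $v_i$ with $a_i\in Q$ form a scrambled $(t,\log_2(n|Q|),D)$-net.

Since $\xi(x,\cdot)$ has mean zero, Lemma A2 and Markov's inequality give, for every fixed $q\ge2$,
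$$\sup_x\mathbb P(x\text{ is not good})\le C_q\,n(m+2)^{d+qD}K^{-q}.$$
As $q$ is arbitrary, some $K=n^{o(1)}$ tending to infinity makes this at most $n^{-4}$.

The good set depends only on the $v_i$, which are independent of the inputs. So all inputs are good with probability at least $1-n^{-3}$. Put
$$\tilde\xi_i=\xi_i\mathbf 1\{x_i\text{ good}\},\qquad G_i(x)=\mathbf 1\{x\text{ good}\}\,\xi(x,v_i)g(x).$$
Condition on the $v_i$ and apply Lemma A1 with all $d$ input coordinates. It suffices to show that $\|\sum_QZ_Q^2\|_{p/2}\le CK^2\mathcal M(\|g\|_2^2)$ at each level $k$.

Suppose that $|k^+|\le m-t-d$. Split each box $Q$ of shape $k^+$ into at most $2^d$ boxes $Q'$ of shape $k+1$, and let $\pi$ denote the input scrambling. Every $\Delta_kG_i$ is constant on $\pi Q'$. So $Q'$ contributes to $Z_Q$ the value of $\Delta_k\sum_{a_i\in Q'}G_i$ on $\pi Q'$. By (A.1) and the definition of good points,
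$$|Z_Q|\le2^dK\sqrt{n|Q|}\ \frac1{|Q|}\int_{\pi Q}|g|.$$
Hence
$$\sum_QZ_Q^2\le4^dK^2n\|g\|_2^2\le4^dK^2\mathcal M(\|g\|_2^2).$$

At the other levels, each group has at most $2^{t+d}$ members. Let $\bar g$ be the mean of the averaging operators in $\Delta_k$, taken without signs and applied to $|g|$. Then $0\le\bar g\le1$, $\|\bar g\|_2\le\|g\|_2$ and $|\Delta_kG_i|\le2^dK\bar g$. Thus $\sum_QZ_Q^2\le CK^2\sum_i\bar g(x_i)^2$, and (3.3) applies. $\square$

## Appendix B. Network constructions

**Lemma B1.** *Some swish network with one hidden layer, width $W_0=n^{o(1)}$ and parameters bounded by $n^5$ approximates $f^*$ uniformly within $n^{-2}$. If $f^*(x)=\|x\|^2+\mathrm{const}$, one may take $W_0=2d$.*

*Proof.* We pass through trigonometric polynomials, as in [10]. Extend $f^*$ to a smooth 2-periodic function and fix a small $\epsilon>0$. Truncating its Fourier series at frequency $n^\epsilon$ leaves an error $O(n^{-3})$. What remains is a sum of $O(n^{d\epsilon})$ cosines of affine functions, and the absolute values of the coefficients have a bounded sum.

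The function $\beta(y)=\rho(y+1)-2\rho(y)+\rho(y-1)$ is even and has integral one. On $|\operatorname{Im}y|\le1$ it is holomorphic and $O(e^{-|\operatorname{Re}y|/2})$. Choose $\omega>0$ with $c_\omega=\int\beta(s)\cos(\omega s)\,ds\ne0$. Then
$$\cos(\omega y)=c_\omega^{-1}\int\beta(y-s)\cos(\omega s)\,ds.$$
The trapezoidal rule with step $h=1/\log n$ has error $O(e^{-2\pi/h})$, uniformly in real $y$ [16]. For $|y|\le Cn^\epsilon$, discarding the nodes with $|s|>Cn^\epsilon+8\log n$ costs $O(n^{-3})$. Each cosine therefore needs $O(n^\epsilon\log n)$ neurons. Letting $\epsilon$ tend to zero slowly proves the first claim.

For the second, use $2\eta^{-2}[\rho(\eta y)+\rho(-\eta y)]=y^2+O(\eta^2)$ with $\eta=n^{-2}$. $\square$

**Lemma B2.** *Let $Q=\prod_jQ_j$ be a dyadic cube of side $H^22^{-\ell}$, where $H\in\mathbb N$. Let each $\tau_j$ be a $\pm1$-valued function of the first $\ell$ digits, and put $g=\mathbf 1_Q\prod_j\tau_j$. Suppose that one of the following holds.*

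*(i) Assumption 3.1 holds and $H\le c_2W$, for a suitable constant $c_2=c_2(d)$.*

*(ii) The $\tau_j$ are signed Walsh functions, and $W,L,R$ are as in Theorem 3.2.*

*Then some $f\in\mathcal H$ satisfies $|f-f^*-c_0g/2|\le2n^{-2}$ at every point whose coordinates are at distance at least $\eta=n^{-3}$ from $2^{-\ell}\mathbb Z$. In both cases $\mathcal H$ also contains $f_0$ with $\|f_0-f^*\|_\infty\le n^{-2}$.*

*Proof.* We first compute $g$ exactly at these points with a ReLU network. We use the step
$$\operatorname{st}(y)=\big(y_+-(y-\eta)_+\big)/\eta,$$
which equals $\mathbf 1\{y>0\}$ for $|y|\ge\eta$. Put $o_j=\mathbf 1\{x_j\notin Q_j\}$.

*Case (i).* We store $H^2$ values in layers of width $O(H)$, as in [19]. Number the cells of length $2^{-\ell}$ in $Q_j$ by $\alpha H+\beta$, with $0\le\alpha,\beta<H$. Write $\tau_j=(-1)^{T_j(\alpha,\beta)}$ on that cell, with $T_j\in\{0,1\}$. The four hidden layers are as follows.

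1. The first copies $x_j$ and evaluates steps at the $H+1$ boundaries of the blocks of $H$ cells. The indicators of the values of $\alpha$ are affine in these outputs. So are $o_j$, the offset of $x_j$ within its block, and the row $T_j(\alpha,\cdot)$, which we take to be zero outside $Q_j$.
2. The second copies $o_j$ and the row. It evaluates $H+1$ steps of the offset, whose differences are the indicators $\mathbf 1\{\beta=\beta'\}$.
3. The third copies $o_j$ and computes $(T_j(\alpha,\beta')+\mathbf 1\{\beta=\beta'\}-1)_+$ for each $\beta'$. These sum to $T_j(\alpha,\beta)$.
4. The fourth applies a piecewise linear function to $z=\sum_j(T_j+(d+1)o_j)$. This function equals $(-1)^z$ at $z=0,\dots,d$ and vanishes for $z\ge d+1$.

This network computes $g$. It has depth five, width $O(dH)$ and parameters $O(n^3)$.

Replace each $y_+$ by $\rho(\lambda y)/\lambda$, which differs from it by at most $1/\lambda$. Errors grow by a factor $O(n^4)$ per layer. So $\lambda=n^{19}$ changes the output by less than $n^{-2}$.

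Run the network of Lemma B1 in parallel, carrying its output forward by the identity $y=\rho(y)-\rho(-y)$. For small $c_2$, this gives the required approximation with depth five, width at most $W/2$ and parameters at most $n^{23}$.

It remains to meet the bound $R$. Put $r=\lfloor L/5\rfloor\ge L/10$ and $A=230$, so that $R^r\ge n^{23}$. Divide each of the five affine maps by $R^{r-1}$. Follow it with $r-1$ layers that compute $y\mapsto R\rho(y)-R\rho(-y)=Ry$. This doubles the width and gives depth $5r\le L$, with all parameters in $[-R,R]$. Pad with identity layers and zero neurons. Clipping is inactive at the points considered, since $B\ge\|f^*\|_\infty+1$.

*Case (ii).* We iterate the tent map $\vartheta(y)=1-|2y-1|$, as in [15]. The first digit of $\vartheta^{r-1}(y)$ is the sum modulo 2 of digits $r-1$ and $r$ of $y$, where digit 0 is zero. Hence $\tau_j=(-1)^{T_j}$, where $T_j$ is, up to a constant, the parity of some of the bits
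$$\operatorname{st}\big(\vartheta^{r-1}(x_j)-\tfrac12\big),\qquad 1\le r\le\ell.$$
Accumulate this parity by updates $z\mapsto|z-\text{bit}|$, carry $o_j$ along, and finish with the fourth layer above. The width is $O(d)$ and the depth is $O(\ell)$.

Every path through this network meets at most one weight of size $1/\eta$, and all other weights are bounded. Passing to swish therefore changes the output by at most $C^\ell/(\eta\lambda)$. This is at most $n^{-2}$ when $\lambda$ is a suitable power of $n$. Add the network of Lemma B1 and pad as before.

In both cases, omitting the part that computes $g$ gives $f_0$. $\square$

## References

[1] N. Bansal, H. Jiang, Quasi-Monte Carlo beyond Hardy–Krause, Proc. SODA, 2025.

[2] C. Beck, S. Becker, P. Grohs, N. Jaafari, A. Jentzen, Solving the Kolmogorov PDE by means of deep learning, J. Sci. Comput. 88 (2021).

[3] J. Berner, P. Grohs, A. Jentzen, Analysis of the generalization error: empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations, SIAM J. Math. Data Sci. 2 (2020).

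[4] V. de la Peña, E. Giné, Decoupling: From Dependence to Independence, Springer, 1999.

[5] J. Dick, F. Pillichshammer, Digital Nets and Sequences, Cambridge University Press, 2010.

[6] J. Dilen, A. Keller, F. Y. Kuo, D. Nuyens, Fourier neural operators with rank-1 lattice points and hyperbolic cross, arXiv:2606.08871.

[7] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

[8] M. Longo, S. Mishra, T. K. Rusch, C. Schwab, Higher-order quasi-Monte Carlo training of deep neural networks, SIAM J. Sci. Comput. 43 (2021).

[9] J. Matoušek, On the $L_2$-discrepancy for anchored boxes, J. Complexity 14 (1998).

[10] H. N. Mhaskar, C. A. Micchelli, Degree of approximation by neural and translation networks with a single hidden layer, Adv. Appl. Math. 16 (1995).

[11] S. Mishra, T. K. Rusch, Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences, SIAM J. Numer. Anal. 59 (2021).

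[12] A. B. Owen, D. Rudolf, A strong law of large numbers for scrambled net integration, SIAM Rev. 63 (2021).

[13] A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, 1995.

[14] A. B. Owen, Monte Carlo variance of scrambled net quadrature, SIAM J. Numer. Anal. 34 (1997).

[15] M. Telgarsky, Benefits of depth in neural networks, Proc. COLT, 2016.

[16] L. N. Trefethen, J. A. C. Weideman, The exponentially convergent trapezoidal rule, SIAM Rev. 56 (2014).

[17] J. Xiao, F. Fu, X. Wang, Deep learning based on randomized quasi-Monte Carlo method for solving linear Kolmogorov partial differential equation, arXiv:2310.18100.

[18] J. Xiao, X. Wang, Error analysis for empirical risk minimization over clipped ReLU networks in solving linear Kolmogorov partial differential equations, arXiv:2310.12582.

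[19] C. Yun, S. Sra, A. Jadbabaie, Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity, Proc. NeurIPS, 2019.
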